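# The Null Distribution of the Riemannian Wilks' Lambda: A Correction and an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escobar and Harezlak extended Wilks' Lambda to samples of $p\times p$ positive definite matrices with the affine-invariant metric. Their main theorem asserts that the statistic has the classical chi-square limit under the null hypothesis. That theorem cannot be proved as stated. We show that it is false for every $p\ge2$ and every choice of the model parameters. The true limit is a weighted sum of chi-square variables, and we derive it assuming only a finite, nonsingular covariance. We also show that inserting one explicit matrix in the statistic gives the asserted limit. The proof rests on an exact identity between two matrix logarithms. It uses no Jacobi fields and no limit theorem for Fréchet means.

## 1. Introduction

Brain imaging studies often summarize a scan by a connectome, a point of the space $\mathrm{SPD}_p$ of symmetric positive definite matrices. A basic question is whether $g$ groups of connectomes have the same Fréchet mean. Escobar and Harezlak (2025) address it with a statistic $\Lambda^*$ modeled on Wilks' Lambda. Their main result, Theorem 3.1, concerns $n$ independent observations from one Riemannian normal law, with group proportions converging to limits in $(0,1)$. It asserts that

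$$-n\log\Lambda^*\xrightarrow{d}\chi^2_{d(g-1)},\qquad d=p(p+1)/2. \tag{1}$$

This paper does not give a simpler proof of (1), because (1) holds only when $p=1$. The sample means approach the population mean, but the observations do not. The curvature between the observations and their mean therefore remains in the limit. We find the correct limit, prove that it differs from (1), and prove (1) for a corrected statistic. All three results hold under weaker hypotheses than the original ones.

The effect of curvature on a sample Fréchet mean is well known. Bhattacharya and Patrangenaru (2005) showed that its asymptotic covariance involves the expected Hessian of the squared distance. Bhattacharya and Bhattacharya (2008) and Pennec (2019) related that Hessian to curvature. Two works are closest to ours. Schwartzman (2016, Theorem 2) specialized the central limit theorem to $\mathrm{SPD}_p$, and his covariance already contains the curvature factor that (1) overlooks. Pal (2026b) treated several groups and an estimated base point, and corrected a different chi-square claim, for a Hotelling statistic. The limit of $\Lambda^*$ could be derived from such results with some further work. We know of no earlier correction of (1).

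Our second contribution is the method of proof. The general theorems first establish consistency. They then control a remainder uniformly near the mean, through second derivatives or empirical process bounds. Escobar and Harezlak add three Jacobi field statements to move the base point. We replace all of this with one identity, which is checked on a pair of eigenvectors. Averaged over the sample, it gives consistency, the rate of convergence and the linear expansion of the mean. The only limit theorems we use are the ordinary law of large numbers and central limit theorem.

We have not found this identity in the literature, but the device behind it is standard. Comparing two congruent matrices through their two eigenbases is the method of relative perturbation theory (Li, 1994). The infinitesimal form of the identity is the known Hessian of the squared distance (see Rentmeesters and Absil, 2011).

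Section 2 fixes the setting. Section 3 gives the null distribution and compares it with (1). Section 4 presents the corrected statistic, and Section 5 discusses the scope of the results. Appendix A contains the proofs of the two limit theorems.

## 2. The Riemannian Wilks' Lambda

### 2.1. The model

Matrices carry the Frobenius inner product and norm $\|\cdot\|$, and $|\cdot|$ denotes a determinant. For $M,C\in\mathrm{SPD}_p$ put

$$L(M,C)=\log\big(M^{-1/2}CM^{-1/2}\big).$$

The affine-invariant distance from $M$ to $C$ is $\|L(M,C)\|$. The map $\operatorname{Vec}X=(X_{11},\sqrt2X_{12},X_{22},\dots)$ is an isometry from the symmetric matrices onto $\mathbb R^d$. The vector written $\operatorname{Vec}_M(\log_MC)$ by Escobar and Harezlak is $\operatorname{Vec}L(M,C)$.

The sample Fréchet mean of $C_1,\dots,C_m$ is the minimizer $M$ of $\sum_j\|L(M,C_j)\|^2$. It exists, is unique, and satisfies the first-order condition

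$$\sum_{j=1}^mL(M,C_j)=0 \tag{2}$$

(Moakher, 2005). The limit theorems below need no other geometric fact.

We observe $C_{lj}$ for $l=1,\dots,g$ and $j=1,\dots,n_l$, and put $n=\sum_ln_l$. The integers $p\ge1$ and $g\ge2$ are fixed.

**Assumption A.** The $C_{lj}$ are independent copies of a random matrix $C$. For some $C^*\in\mathrm{SPD}_p$, with $X=L(C^*,C)$, the vector $\operatorname{Vec}X$ has mean zero and a finite, positive definite covariance $\Sigma$. As $n\to\infty$, $n_l/n\to\pi_l\in(0,1)$ for each $l$.

The Riemannian normal model $\mathrm{RiemN}(C^*,\Gamma)$ is the case $\operatorname{Vec}X\sim N(0,\Gamma)$, with $\Gamma$ positive definite. This is how the original proofs use the model. Its density could instead be read relative to Riemannian volume. The Gaussian density of $\operatorname{Vec}X$ is then multiplied by the Jacobian of the exponential map, which is positive, even in $X$, and of at most exponential growth. Assumption A holds under both readings.

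### 2.2. The test statistic

Let $\hat C_l$ be the sample Fréchet mean of group $l$, and let $\hat C$ be that of the pooled sample. Define

$$U_{lj}=L(\hat C_l,C_{lj}),\qquad u_{lj}=\operatorname{Vec}U_{lj},\qquad v_l=\operatorname{Vec}L(\hat C_l,\hat C),$$

$$W=\sum_{l,j}u_{lj}u_{lj}^T,\qquad B=\sum_ln_lv_lv_l^T.$$

By (2), the total scatter $\sum_{l,j}(v_l-u_{lj})(v_l-u_{lj})^T$ equals $W+B$. The statistic of Escobar and Harezlak is therefore

$$\Lambda^*=\frac{|W|}{|W+B|}.$$

We will see that $W$ is nonsingular with probability tending to one, so the convention used for singular $W$ does not matter.

### 2.3. The curvature matrix

Let

$$h(t)=\frac t2\coth\frac t2,\qquad h(0)=1.$$

This function is even. For $t>0$ its derivative $(\sinh t-t)/(2\cosh t-2)$ lies in $(0,\tfrac12)$. Hence $h$ is $\tfrac12$-Lipschitz, and $h(t)>1$ for $t\ne0$.

For symmetric $X$ and $Y$, consider the self-adjoint operators on $\mathbb R^{p\times p}$ given by

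$$\Delta_{X,Y}F=FX-YF,\qquad \mathcal H_{X,Y}=h(\Delta_{X,Y}).$$

If $Xa=\xi a$ and $Yb=\eta b$, then $\mathcal H_{X,Y}$ multiplies $ba^T$ by $h(\xi-\eta)$. Orthonormal eigenbases of $X$ and $Y$ give an orthonormal basis of such matrices. Thus $\mathcal H_{X,Y}\succeq\mathrm{Id}$.

Now take $Y=X$, with eigenvalues $\xi_i$ and orthonormal eigenvectors $a_i$. The operator $\mathcal H_{X,X}$ multiplies $a_ia_k^T+a_ka_i^T$ by $h(\xi_i-\xi_k)$, so it preserves the symmetric matrices. Under Assumption A it is integrable, because $h(t)\le1+|t|/2$.

We define the *curvature matrix* $H$ as the $d\times d$ matrix of $\mathbb E\,\mathcal H_{X,X}$ on symmetric matrices, in the coordinates $\operatorname{Vec}$. It is symmetric and satisfies

$$H\succeq I_d,\qquad \operatorname{tr}H=p+\mathbb E\sum_{i<k}h(\xi_i-\xi_k). \tag{3}$$

## 3. Asymptotic Theory

The argument compares two covariances. The residuals $u_{lj}$ have covariance close to $\Sigma$. The normalized sample means have covariance close to $H^{-1}\Sigma H^{-1}$. The statistic measures the second against the first. In Euclidean space they agree, and in $\mathrm{SPD}_p$ with $p\ge2$ they do not.

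### 3.1. Distribution under the null hypothesis

**Theorem 3.1.** *Under Assumption A, let $\rho_1,\dots,\rho_d$ be the eigenvalues of*

$$R=\Sigma^{1/2}H^{-1}\Sigma^{-1}H^{-1}\Sigma^{1/2}.$$

*Then, with $Q_1,\dots,Q_d$ independent $\chi^2_{g-1}$ variables,*

$$-n\log\Lambda^*\xrightarrow{d}\sum_{i=1}^d\rho_iQ_i. \tag{4}$$

The proof is in Appendix A.

### 3.2. Comparison with the chi-square law

**Proposition 3.2.** *Under Assumption A, (1) holds if and only if $p=1$. In particular, it fails for every Riemannian normal model with $p\ge2$.*

*Proof.* If $p=1$, then $H=1$ and $\rho_1=1$, so (4) is (1).

Let $p\ge2$. Since $\Sigma$ is nonsingular, $X$ has two distinct eigenvalues with positive probability. By (3), $H\succeq I_d$ and $\operatorname{tr}H>d$, so $|H|>1$. Therefore

$$\prod_i\rho_i=|R|=|H|^{-2}<1.$$

The limits in (4) and (1) have Laplace transforms $\prod_i(1+2s\rho_i)^{-(g-1)/2}$ and $(1+2s)^{-d(g-1)/2}$. If they agreed, the polynomials $\prod_i(1+2s\rho_i)$ and $(1+2s)^d$ would be equal. Their leading coefficients differ. ∎

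**Remark 3.3.** The original proof (Escobar and Harezlak, 2025, Appendix B) fails where it expands the gradient of the squared distance. It uses the Euclidean linear term, which amounts to setting $H=I_d$. For $C^*=I$ and fixed $X$, Lemma A.1 gives instead

$$L(e^V,e^X)=X-\mathcal H_{X,X}V+O(\|V\|^2).$$

The difference from $X-V$ is of first order in $V$.

The next example shows that the error in the level can have either sign and can be large. Let $p=2$ and write

$$X=\frac1{\sqrt2}\begin{pmatrix}z_1+z_2&z_3\\ z_3&z_1-z_2\end{pmatrix}.$$

Take $(z_1,z_2,z_3)$ centered Gaussian with unit variances. Let $z_1$ and $z_2$ have correlation $r\in[0,1)$, and let $z_3$ be independent of them. This is a Riemannian normal model.

**Proposition 3.4.** *In this model, consider the test based on (1) at a nominal level $\alpha\in(0,1)$. Its asymptotic size is less than $\alpha$ at $r=0$ and tends to $1$ as $r\uparrow1$.*

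*Proof.* The coordinates $(z_1,z_2,z_3)$ are orthonormal, and the eigenvalues of $X$ differ by $\tau=\sqrt{2(z_2^2+z_3^2)}$. In these coordinates $\mathcal H_{X,X}$ fixes $(1,0,0)$ and $(0,z_2,z_3)$. It multiplies $(0,-z_3,z_2)$ by $h(\tau)$. The law of $(z_2,z_3)$ is rotation invariant and does not depend on $r$. Hence, for every $r$,

$$H=\operatorname{diag}(1,\kappa,\kappa),\qquad \kappa=\tfrac12\big(1+\mathbb E\,h(\tau)\big)>1.$$

At $r=0$ the limit (4) is $Q_1+\kappa^{-2}(Q_2+Q_3)$, which gives the first claim. For general $r$,

$$\sum_i\rho_i=\operatorname{tr}\big(\Sigma^{-1}H^{-1}\Sigma H^{-1}\big)=1+\frac2{\kappa^2}+\frac{r^2}{1-r^2}\Big(1-\frac1\kappa\Big)^2.$$

The largest weight thus tends to infinity as $r\uparrow1$. The probability that the limit (4) exceeds a fixed critical value then tends to one. ∎

## 4. Inference with a Corrected Statistic

The chi-square limit is restored by replacing each $v_l$ with $\hat Hv_l$, where $\hat H$ estimates $H$. Plug-in Hessians are standard in Wald statistics for Fréchet means (Bhattacharya and Patrangenaru, 2005; Schwartzman, 2016; Pal, 2026a,b). We apply that idea to the determinant ratio.

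Let $\hat H$ be the $d\times d$ matrix of $n^{-1}\sum_{l,j}\mathcal H_{U_{lj},U_{lj}}$ on symmetric matrices. It is computed from the eigendecompositions of the residuals. Define

$$\tilde\Lambda=\frac{|W|}{|W+\hat HB\hat H|}.$$

The matrix in the denominator equals $\sum_{l,j}(\hat Hv_l-u_{lj})(\hat Hv_l-u_{lj})^T$. The sum-of-squares decomposition and the range $[0,1]$ are therefore preserved. When $p=1$, $\tilde\Lambda=\Lambda^*$.

**Theorem 4.1.** *Under Assumption A, and in particular under every Riemannian normal null model,*

$$-n\log\tilde\Lambda\xrightarrow{d}\chi^2_{d(g-1)}.$$

The proof is in Appendix A.

## 5. Discussion

For $p\ge2$ the null limit of $-n\log\Lambda^*$ depends on the population through $\Sigma$ and $H$. A large sample does not justify chi-square critical values for this statistic. It does justify them for $-n\log\tilde\Lambda$.

The simulations and data analyses of Escobar and Harezlak calibrate $\Lambda^*$ by permutation. That calibration depends on exchangeability and not on (1), so our correction does not affect it.

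Our results have three limitations. The dimension is fixed, whereas connectome studies often have $d>n$. The groups share one distribution, as they do in the original statement. Finally, the proof uses the matrix form of $\mathrm{SPD}_p$, and it does not replace the limit theory on general manifolds.

## Appendix A. Supporting lemmas and proofs

### Supporting lemmas

For $M\in\mathrm{SPD}_p$ put

$$V=L(C^*,M),\qquad S=(C^*)^{-1/2}M^{1/2},\qquad A=\tfrac12\big(S^T+S^{-1}\big),\qquad D=S^T-S^{-1}.$$

We have $SS^T=e^V$ and $\langle S^T,S^{-1}\rangle=p$. It follows that

$$D=S^{-1}(e^V-I),\qquad \|A\|^2=p+\tfrac14\|D\|^2,\qquad \|D\|^2=\operatorname{tr}\big(e^V+e^{-V}-2I\big)\ge\|V\|^2. \tag{5}$$

**Lemma A.1 (Exact Change of Base Point).** *For any $C\in\mathrm{SPD}_p$, the matrices $X=L(C^*,C)$ and $Y=L(M,C)$ satisfy*

$$AX-YA=\mathcal H_{X,Y}D. \tag{6}$$

*Proof.* The definitions give $e^X=Se^YS^T$, that is, $S^{-1}e^X=e^YS^T$. Let $Xa=\xi a$ and $Yb=\eta b$, and put $t=\xi-\eta$ and $c=b^TS^{-1}a$. Multiplying by $b^T$ on the left and by $a$ on the right gives $b^TS^Ta=e^tc$. Hence

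$$b^T(AX-YA)a=\tfrac t2(e^t+1)c=h(t)(e^t-1)c=h(t)\,b^TDa=b^T(\mathcal H_{X,Y}D)a.$$

Letting $a$ and $b$ range over eigenbases proves (6). ∎

The next lemma is the classical Hilbert–Schmidt estimate for Lipschitz functions of operators (see Kittaneh, 1985). We include its proof.

**Lemma A.2 (Lipschitz Bound).** *For symmetric $X,Y,X',Y'$,*

$$\|\mathcal H_{X,Y}-\mathcal H_{X',Y'}\|_{\mathrm{op}}\le\tfrac{\sqrt p}2\big(\|X-X'\|+\|Y-Y'\|\big).$$

*In particular, $\|\mathcal H_{X,Y}\|_{\mathrm{op}}\le1+\frac{\sqrt p}2(\|X\|+\|Y\|)$.*

*Proof.* Let $F$ and $F'$ be eigenvectors of $\Delta=\Delta_{X,Y}$ and $\Delta'=\Delta_{X',Y'}$, with eigenvalues $t$ and $t'$. Then

$$\big|\langle F,(h(\Delta)-h(\Delta'))F'\rangle\big|=|h(t)-h(t')|\,|\langle F,F'\rangle|\le\tfrac12\big|\langle F,(\Delta-\Delta')F'\rangle\big|.$$

Squaring and summing over two orthonormal eigenbases gives $\|h(\Delta)-h(\Delta')\|_{\mathrm{HS}}\le\frac12\|\Delta-\Delta'\|_{\mathrm{HS}}$. Left or right multiplication by a matrix $Z$ has Hilbert–Schmidt norm $\sqrt p\,\|Z\|$, and the first bound follows. For the second, take $X'=Y'=0$. ∎

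**Lemma A.3 (Sample Mean and Residuals).** *Let $C_1,\dots,C_m$ be independent with the law in Assumption A, and let $M$ be their sample Fréchet mean. Put $X_j=L(C^*,C_j)$, $Y_j=L(M,C_j)$ and $\bar X=m^{-1}\sum_jX_j$. As $m\to\infty$,*

$$\operatorname{Vec}V=H^{-1}\operatorname{Vec}\bar X+o_p(m^{-1/2}),\qquad \frac1m\sum_j\|X_j-Y_j\|^2\xrightarrow{P}0.$$

*Proof.* Average (6) over the sample. The terms $Y_jA$ sum to zero by (2), so

$$A\bar X=\bar{\mathcal H}D,\qquad \bar{\mathcal H}=\frac1m\sum_j\mathcal H_{X_j,Y_j}\succeq\mathrm{Id}. \tag{7}$$

*Rate.* By (7) and (5),

$$\|D\|\le\|A\bar X\|\le\big(\sqrt p+\tfrac12\|D\|\big)\|\bar X\|.$$

Thus $\|V\|\le\|D\|\le2\sqrt p\,\|\bar X\|$ whenever $\|\bar X\|\le1$. Since $\bar X=O_p(m^{-1/2})$, both $V$ and $D$ are $O_p(m^{-1/2})$. Hence $M\to C^*$, $S\to I$ and $A\to I$ in probability. The first identity in (5) then gives $D=V+o_p(m^{-1/2})$.

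*Residuals.* Rewrite (6) as

$$X_j-Y_j=\mathcal H_{X_j,Y_j}D-(A-I)X_j+Y_j(A-I).$$

Put $\varepsilon=\sqrt p\,\|D\|+\|A-I\|$, which is $o_p(1)$ and does not depend on $j$. By Lemma A.2, $\|X_j-Y_j\|\le\varepsilon(1+\|X_j\|+\|Y_j\|)$. Since $M$ minimizes the sum of squared distances, $\sum_j\|Y_j\|^2\le\sum_j\|X_j\|^2$. Therefore

$$\frac1m\sum_j\|X_j-Y_j\|^2\le3\varepsilon^2\Big(1+\frac2m\sum_j\|X_j\|^2\Big)\xrightarrow{P}0.$$

*Expansion.* The last display and Lemma A.2 give $\bar{\mathcal H}=m^{-1}\sum_j\mathcal H_{X_j,X_j}+o_p(1)$. By the law of large numbers, $\bar{\mathcal H}\to\mathbb E\,\mathcal H_{X,X}$ in probability. Equation (7) now reads

$$\bar X=(\mathbb E\,\mathcal H_{X,X})V+o_p(m^{-1/2}).$$

Vectorizing and multiplying by $H^{-1}$ completes the proof. ∎

### Proof of Theorem 3.1

Put $X_{lj}=L(C^*,C_{lj})$ and $x_{lj}=\operatorname{Vec}X_{lj}$. Write $\bar x_l$ and $\bar x$ for the group and pooled averages of the $x_{lj}$. Lemma A.3 applies to each group and to the pooled sample.

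*Within-group scatter.* Lemma A.3 gives

$$\frac1n\sum_{l,j}\|u_{lj}-x_{lj}\|^2\xrightarrow{P}0. \tag{8}$$

The law of large numbers gives $n^{-1}\sum_{l,j}x_{lj}x_{lj}^T\to\Sigma$. By the Cauchy–Schwarz inequality, $W/n\to\Sigma$ in probability.

*Between-group scatter.* Form $V$ and $S$ with $M=\hat C_l$, and put $V_0=L(C^*,\hat C)$. Then

$$\exp L(\hat C_l,\hat C)-I=S^{-1}\big(e^{V_0}-e^V\big)S^{-T}.$$

Here $V_0$ and $V$ are $O_p(n^{-1/2})$, and $S\to I$ in probability. So $L(\hat C_l,\hat C)=V_0-V+o_p(n^{-1/2})$. By Lemma A.3, $v_l=H^{-1}(\bar x-\bar x_l)+o_p(n^{-1/2})$. Consequently

$$B=H^{-1}B_0H^{-1}+o_p(1),\qquad B_0=\sum_ln_l(\bar x_l-\bar x)(\bar x_l-\bar x)^T. \tag{9}$$

The matrix $B_0$ is the Euclidean between-group scatter, and we treat it in the classical way (Anderson, 2003). Write $B_0=G(I_g-qq^T)G^T$, where $G$ has columns $\sqrt{n_l}\,\bar x_l$ and $q_l=\sqrt{n_l/n}$. By the central limit theorem, the columns of $G$ converge jointly to independent $N(0,\Sigma)$ vectors. The matrix $I_g-qq^T$ converges to an orthogonal projection of rank $g-1$. Hence, with independent $\zeta_k\sim N(0,I_d)$,

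$$B_0\xrightarrow{d}\Sigma^{1/2}\Big(\sum_{k=1}^{g-1}\zeta_k\zeta_k^T\Big)\Sigma^{1/2}. \tag{10}$$

*The determinant.* Since $W/n\to\Sigma$ and $B=O_p(1)$,

$$-n\log\Lambda^*=n\log|I_d+W^{-1}B|=\operatorname{tr}(\Sigma^{-1}B)+o_p(1). \tag{11}$$

By (9) and (10), this converges in distribution to $\sum_{k=1}^{g-1}\zeta_k^TR\,\zeta_k$. Diagonalizing $R$ gives (4). ∎

### Proof of Theorem 4.1

By (8) and Lemma A.2, the averages of $\mathcal H_{U_{lj},U_{lj}}$ and $\mathcal H_{X_{lj},X_{lj}}$ differ by $o_p(1)$. The law of large numbers then gives $\hat H\to H$ in probability. By (9), $\hat HB\hat H=B_0+o_p(1)$. Expanding the determinant as in (11) and using (10),

$$-n\log\tilde\Lambda=\operatorname{tr}(\Sigma^{-1}B_0)+o_p(1)\xrightarrow{d}\sum_{k=1}^{g-1}\|\zeta_k\|^2\sim\chi^2_{d(g-1)}.\qquad∎$$
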